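# Set theoretic adaptive filtering with multiple a-priori convex constraints: necessary and sufficient conditions in the convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** The Adaptive Projected Subgradient Method (APSM) asymptotically minimizes a sequence of nonnegative continuous convex functions over the fixed point set of a strongly attracting nonexpansive mapping $T$ in a real Hilbert space. Its convergence theorem, due to Slavakis, Yamada and Ogura, rests on interior point assumptions. We replace these by necessary and sufficient conditions. Fix a nonempty closed convex set $C\subset\operatorname{Fix}(T)$, and consider all runs of the method whose objectives eventually vanish on $C$ and whose relaxation parameters stay away from $2$. All of them converge strongly if and only if $\operatorname{Fix}(T)$ contains no two-dimensional disc orthogonal to $C$ and $T$ is demicompact modulo $C$, in a sense defined below. We also give the exact condition for weak convergence of all such runs. For pairs $(T,C)$ that guarantee strong convergence, and runs that approach the zero sets of their objectives, we give the exact conditions for two characterizations of the limit.

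**Key words** Asymptotic Minimization, Adaptive Filtering, Nonexpansive Mapping, Fejér Monotonicity, Demicompactness.

## 1. Introduction

A projection based adaptive filter turns each new observation into a closed convex subset of a real Hilbert space $\mathcal H$ and moves its estimate towards that set. The APSM of Yamada and Ogura [3] describes such filters through a sequence of convex objectives $\Theta_n$. Slavakis, Yamada and Ogura [1, 2] included multiple a-priori constraints by following each subgradient step with a strongly attracting nonexpansive mapping $T$. Let $\Omega$ be the set of fixed points of $T$ at which all objectives vanish from a given index on. By [1, Theorem 7], the estimates converge strongly if $\Omega$ has an interior point relative to a hyperplane. Their limit is characterized, for suitably regular objectives, if $\Omega$ has an interior point in $\mathcal H$.

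Later versions admit time-varying quasi-nonexpansive mappings [4, Theorem 18] and summable perturbations [5, Theorem 2]. Both keep the hyperplane assumption for strong convergence. For asymptotically regular Fejér monotone sequences in finite dimensions, Bauschke, Dao and Moursi [6] proved convergence in codimension one and gave a counterexample in codimension two. Arakcheev and Bauschke proved weak convergence when the target set has dense affine hull [7, Corollary 2.6]. They also proved strong convergence of the projections onto its closed affine hull when it has a relative interior point [8, Corollary 4.7]. All these conditions concern the target set alone. The hyperplane assumption can be ruled out by the constraints themselves: two independent linear equations suffice, as do pointwise bounds in $L^2$.

This paper determines exactly which pairs $(T,\Omega)$ guarantee convergence of the unmodified APSM (Theorem 8). The answer depends on $T$, and not only on $\operatorname{Fix}(T)$. It can be positive when the closed affine hull of $\Omega$ has infinite codimension. We treat the characterization of the limit in the same way. Necessity always refers to a guarantee for all admissible objectives; a particular run may converge when our conditions fail.

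Sufficiency comes from Dini's theorem, which makes a Fejér monotone sequence converge uniformly as a sequence of functionals on bounded parts of its target set. We combine this with the connectedness argument of [6] and a variant of Petryshyn's demicompactness [9]. For necessity we make the APSM, with the given $T$, follow a nonconvergent curve. Slow rotation through nearly orthogonal directions is a familiar source of counterexamples; see Hundal [10].

## 2. Preliminaries

Throughout, $\mathcal H\ne\{0\}$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $S_{[R]}:=S\cap B[0,R]$. The metric projection onto a nonempty closed convex set $S$ is $P_S$, and $\rightharpoonup$ denotes weak convergence. Hyperplanes are closed, while $\operatorname{span}$ and $\operatorname{aff}$ are taken *without* closure. For a hyperplane $\Pi$, $\operatorname{ri}_\Pi(S)\neq\emptyset$ means that $S$ contains a ball of $\Pi$. As in [1], $\liminf_n S_n:=\bigcup_n\bigcap_{m\ge n}S_m$.

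We fix a nonempty closed convex set $C$ and put
$$K(x):=\overline{\operatorname{conv}}\,(C\cup\{x\}),\qquad x\in\mathcal H .$$
Our results are invariant under translation, so **in all proofs we assume $0\in C$**. Then $C+[0,1]x$ is closed and convex and contains $C\cup\{x\}$, whence
$$K(x)\subset C+[0,1]x. \tag{1}$$

**[Proposition 1]** If $\operatorname{int}K(x)\neq\emptyset$ for some $x$, then either $\operatorname{int}C\ne\emptyset$, or $C$ lies in a hyperplane $\Pi$ with $\operatorname{ri}_\Pi(C)\neq\emptyset$. Conversely, $\operatorname{int}K(x)\ne\emptyset$ for every $x$ in the first case, and for every $x\notin\Pi$ in the second.

*Proof.* Let $V:=\operatorname{span}C=\bigcup_{t>0}t(C-C)$. By (1), $V+\mathbb Rx=\mathcal H$. If $x=t(c-c')\in V$, then (1) gives $K(x)+tc'\subset(1+t)C$, so $\operatorname{int}C\ne\emptyset$.

If $x\notin V$, the linear functional $\varphi$ with kernel $V$ and $\varphi(x)=1$ is bounded on $K(x)$, hence continuous. Thus $V$ is a hyperplane. If $B(y,\rho)\subset K(x)$, then $y-\varphi(y)x+(V\cap B(0,\rho))\subset C$ by (1).

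For the converse, note that a cone over a ball of $\Pi$ with apex outside $\Pi$ has interior points. □

### 2.1 Nonexpansive mappings

A nonexpansive $T:\mathcal H\to\mathcal H$ with $F:=\operatorname{Fix}(T)\neq\emptyset$ is *$\eta$-attracting*, where $\eta>0$, if
$$\eta\|x-Tx\|^2\le\|x-f\|^2-\|Tx-f\|^2,\qquad x\in\mathcal H,\ f\in F .$$
The set $F$ is closed and convex. From now on $T$ is such a mapping and $C\subset F$.

**[Fact 2]**

1. (Browder's demiclosedness principle [11]) If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $x\in F$.
2. Let $x=\sum_i\alpha_ix_i$ be a convex combination of points with $\|x_i-Tx_i\|\le\delta$ and mutual distances at most $D$. Then
$$\|x-Tx\|^2=\sum_i\alpha_i\big(\|x_i-Tx\|^2-\|x_i-x\|^2\big)\le\delta^2+2\delta D .$$

### 2.2 Two invariants of the pair $(T,C)$

For $c_0\in C$ define the seminorm
$$w(x):=\sup\{|\langle x,c-c_0\rangle| : c\in C\cap B[c_0,1]\}.$$
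It measures the width of $C$ in the direction $x$. It is weakly lower semicontinuous, and $w\le\|\cdot\|$. By convexity,
$$|\langle x,c-c_0\rangle|\le\max\{1,\|c-c_0\|\}\,w(x),\qquad c\in C. \tag{2}$$
Hence the kernel of $w$ is $(C-C)^\perp$, and different points $c_0$ give equivalent seminorms. In proofs we take $c_0=0$.

**[Definition 3]** Put
$$\nu:=\dim\big(\operatorname{span}(F-F)\cap(C-C)^\perp\big)\in\{0,1,\dots,\infty\}.$$
We call $T$ *demicompact modulo $C$* if every bounded sequence $(x_k)$ that is Cauchy for $w$ and satisfies $x_k-Tx_k\to0$ has a strongly convergent subsequence.

Geometrically, $\nu\le1$ says that $F$ contains no two-dimensional disc orthogonal to $C$. If $C$ is a singleton, then $w=0$ and the second property is demicompactness at $0$ in the sense of [9]. If $C$ has an interior point, it holds for every $T$.

### 2.3 Fejér monotone sequences

**[Fact 4]** (Ostrowski; see [6, Lemma 2.6]) If $(x_n)$ lies in a compact set and $x_{n+1}-x_n\to0$, then its set of cluster points is connected.

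**[Proposition 5]** Suppose that $\varepsilon_n\ge0$, $\sum_n\varepsilon_n<\infty$, and
$$\|x_{n+1}-c\|^2\le\|x_n-c\|^2+\varepsilon_n,\qquad c\in C\cap B[c_0,1],\ n\ge0. \tag{3}$$

1. The sequence is bounded, and $w(x_n-\bar x)\to0$ for each of its weak cluster points $\bar x$.
2. If $x_n-Tx_n\to0$ and $\nu=0$, it converges weakly to a point of $F$.
3. If $x_n-Tx_n\to0$, $x_{n+1}-x_n\to0$, $\nu\le1$, and $T$ is demicompact modulo $C$, it converges strongly to a point of $F$.

*Proof.* 1. On the weakly compact set $C_{[1]}$ consider the weakly continuous functions
$$h_n(c):=\|x_n\|^2-2\langle x_n,c\rangle+\sum_{k\ge n}\varepsilon_k\ \ge-1 .$$
They decrease in $n$ by (3). Taking $c=0$ shows that $\|x_n\|^2$ tends to some $\ell$. Along a subsequence converging weakly to $\bar x$, we find that $\lim_nh_n(c)=\ell-2\langle\bar x,c\rangle$. This limit is again weakly continuous. By Dini's theorem the convergence is uniform on $C_{[1]}$, which gives $w(x_n-\bar x)\to0$.

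2. Weak cluster points lie in $F$ by Fact 2.1. By item 1, the difference of any two lies in
$$N:=\operatorname{span}(F-F)\cap(C-C)^\perp .$$
If $\nu=0$, there is therefore only one.

3. By item 1 the sequence is Cauchy for $w$. Demicompactness, applied to its subsequences, shows that it is relatively compact. Its cluster points lie in $F$, on the sphere $\|x\|^2=\ell$, and in a translate of $N$. Since $\dim N\le1$, there are at most two. By Fact 4 there is only one. □

### 2.4 Two constructions

The first construction makes projections onto supersets of $C$ follow a prescribed curve, in spite of the action of $T$.

**[Proposition 6]** Let $c_0=0\in C$. Let $v_k:[0,\pi/2]\to\mathcal H$, $k\ge1$, be continuously differentiable, with $v_k(\pi/2)=v_{k+1}(0)$. Suppose that there are $M,\gamma>0$ such that, for all large $k$ and at all parameter values,
$$\begin{gathered}\|v_k\|\le M,\qquad\|v_k'\|\le M,\qquad d(v_k,C)\ge\gamma,\\ w(v_k')+|\langle v_k,v_k'\rangle|+\|v_k-Tv_k\|\le M4^{-k}.\end{gathered} \tag{4}$$
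Let $(p_n)_{n\ge0}$ list in order the points $v_k(j\pi2^{-k-1})$, $0\le j<2^k$, $k\ge k_0$. Define
$$u_0:=p_0,\qquad u_{n+1}:=TP_{K(p_{n+1})}u_n. \tag{5}$$
Then $\sup_n\|u_n-p_n\|\to0$ as $k_0\to\infty$.

*Proof.* Let $p:=p_n$ and $p':=p_{n+1}$ be consecutive mesh points of $v_k$. Put $h:=\pi2^{-k-1}$ and $\Delta:=p-p'$. Integration of (4) gives
$$\|\Delta\|\le Mh,\qquad w(\Delta)\le M4^{-k}h,\qquad\big|\|p'\|^2-\|p\|^2\big|\le2M4^{-k}h .$$
Put $e_k:=2M4^{-k}h+M^2h^2/2=O(4^{-k})$ and $\Lambda:=1+(1+M)/\gamma$. For $c\in C$, (2) yields
$$\begin{aligned}\langle\Delta,c-p'\rangle&=\langle\Delta,c\rangle+\tfrac12\big(\|p'\|^2-\|p\|^2+\|\Delta\|^2\big)\\&\le e_k\max\{1,\|c\|\}\le\Lambda e_k\|c-p'\| .\end{aligned}$$
By homogeneity and continuity, $\langle\Delta,z\rangle\le\Lambda e_k\|z\|$ for all $z\in K(p')-p'$.

For $z:=P_{K(p')}p-p'$, the variational inequality of the projection gives $\|z\|^2\le\langle\Delta,z\rangle$. Hence $\|z\|\le\Lambda e_k$. Since $T$ and $P_{K(p')}$ are nonexpansive,
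$$\|u_{n+1}-p_{n+1}\|\le\|u_n-p_n\|+\Lambda e_k+M4^{-k}.$$
The arc $v_k$ contributes $2^k$ steps, so the total error is $O(2^{-k_0})$. □

The second construction tilts an almost separating hyperplane.

**[Proposition 7]** Let $x_0\notin C$ and $P_Cx_0=0$. Put $\beta:=\|x_0\|/2$ and $U:=B[x_0,\beta]$. Let $x\in U$, and let $S\subset U$ be nonempty, closed and convex with $0\notin\operatorname{int}(S-K(x))$. Then for every $\delta>0$ there is a closed half-space $L\supset C$ with $d(x,L)\le\delta$ and $L\cap S=\emptyset$.

*Proof.* Let $g:=x_0/\|x_0\|$. Then $\langle g,\cdot\rangle\le0$ on $C$, and $\beta\le\langle g,\cdot\rangle\le3\beta$ on $U$. Fix $\varepsilon\in(0,1/2]$.

The convex set $S-K(x)$ is closed because $S$ is weakly compact, and it misses some vector of norm less than $\beta\varepsilon$. Separation gives a unit vector $a$ with
$$\sigma:=\sup_{y\in K(x)}\langle a,y\rangle<\langle a,s\rangle+\beta\varepsilon,\qquad s\in S .$$
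The half-space $L:=\{y:\langle a+\varepsilon g,y\rangle\le\sigma\}$ contains $C$ and misses $S$. Moreover $d(x,L)\le\varepsilon\langle g,x\rangle/\|a+\varepsilon g\|\le6\beta\varepsilon$. Take $\varepsilon$ small. □

## 3. Exact Conditions for the APSM over the Fixed Point Set of a Strongly Attracting Nonexpansive Mapping

Let $\Theta_n:\mathcal H\to[0,\infty)$ be continuous and convex, and let $\lambda_n\in[0,2]$. From any $u_0\in\mathcal H$, and with subgradients $\Theta_n'(u_n)\in\partial\Theta_n(u_n)$, the APSM generates
$$u_{n+1}:=Ty_n,\qquad y_n:=\begin{cases}u_n-\lambda_n\dfrac{\Theta_n(u_n)}{\|\Theta_n'(u_n)\|^2}\Theta_n'(u_n),&\Theta_n'(u_n)\ne0,\\[2mm] u_n,&\Theta_n'(u_n)=0.\end{cases}$$
Write $L_n:=\{x:\Theta_n(x)=0\}$ and $\Omega_n:=F\cap L_n$.

We call $(u_n)$ a *run over $C$* if, for some $N_0$ and $\varepsilon_2>0$, we have $C\subset L_n$ and $\lambda_n\le2-\varepsilon_2$ for all $n\ge N_0$. Under conditions 1.a and 2.a of [1, Theorem 7], the APSM is a run over $\Omega=\bigcap_{n\ge N_0}\Omega_n$.

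We call a run *asymptotically feasible* if $d(u_n,L_n)\to0$. This follows from condition 4.b of [1, Theorem 7] together with $\Theta_n(u_n)\to0$, which are both assumed there to characterize the limit.

**[Theorem 8]** Let $T$ be an $\eta$-attracting nonexpansive mapping on a real Hilbert space, and let $C\subset F=\operatorname{Fix}(T)$ be nonempty, closed and convex.

1. (*Monotone approximation*) Every run over $C$ satisfies $\|u_{n+1}-c\|\le\|u_n-c\|$ for $c\in\Omega_n$ and $n\ge N_0$. Each of its weak cluster points $\bar u$ lies in $F$ and satisfies $w(u_n-\bar u)\to0$.

2. (*Strong convergence*) All runs over $C$ converge strongly if and only if
$$\nu\le1\quad\text{and}\quad T\text{ is demicompact modulo }C. \tag{6}$$
If (6) fails, there is a run that does not converge strongly, in which $\lambda_n=1$, each $\Theta_n$ is the distance to a closed convex set, and $\bigcap_{m\ge n}\Omega_m=C$ for all $n$.

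3. (*Weak convergence*) All runs over $C$ converge weakly if and only if $\nu=0$ or (6) holds. Otherwise there is a run of the special form in item 2 that does not converge weakly.

4. (*Asymptotic optimality*) Assume (6). Let a run over $C$, with limit $\hat u$, have $\liminf_n\lambda_n>0$ and bounded $(\Theta_n'(u_n))$. Then $\Theta_n(u_n)\to0$. If some sequence of subgradients $(\Theta_n'(\hat u))$ is also bounded, then $\Theta_n(\hat u)\to0$.

5. (*Characterization of $\hat u$*) Assume (6), and consider the asymptotically feasible runs over $C$.

   a. All of them satisfy $d(\hat u,\Omega_n)\to0$ if and only if $0\in\operatorname{int}(F-K(x))$ for every $x\in F\setminus C$.

   b. All of them satisfy $\hat u\in\overline{\liminf_n\Omega_n}$ if and only if $C=F$, or $\operatorname{int}C\neq\emptyset$, or $C=F\cap\Pi$ for a hyperplane $\Pi$ with $\operatorname{ri}_\Pi(C)\ne\emptyset$.

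The counterexamples in items 2 and 3 have $\Omega=C$ exactly. Hence no weaker assumption on the pair $(T,\Omega)$ gives the same conclusions. The monotonicity in item 1 and the argument for item 4 come from [1].

*Proof of Theorem 8.1.* Put $t_n:=\Theta_n(u_n)/\|\Theta_n'(u_n)\|$, with $t_n:=0$ if $\Theta_n'(u_n)=0$. For $n\ge N_0$ and $c\in\Omega_n$, the subgradient inequality and the attracting property give
$$\lambda_n(2-\lambda_n)t_n^2+\eta\|u_{n+1}-y_n\|^2\le\|u_n-c\|^2-\|u_{n+1}-c\|^2. \tag{7}$$
Taking $c\in C$ shows that the left side is summable. Since $\|y_n-u_n\|^2=\lambda_n^2t_n^2\le(2/\varepsilon_2)\lambda_n(2-\lambda_n)t_n^2$, we obtain
$$u_{n+1}-u_n\to0,\qquad\|u_{n+1}-Tu_{n+1}\|\le\|y_n-u_{n+1}\|\to0. \tag{8}$$
Now apply Fact 2.1 and Proposition 5.1. □

*Proof of Theorem 8.2 and Theorem 8.3.* Sufficiency follows from (7), (8) and Proposition 5.

For necessity, observe that (5) is a run over $C$ with $\Theta_n=d(\cdot,K(p_{n+1}))$ and $\lambda_n=1$. It remains to find suitable arcs.

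**Case A: $\nu\ge2$.** We construct a run that does not converge weakly.

Choose a two-dimensional subspace $E$ of $\operatorname{span}(F-F)\cap C^\perp$. Since $F-F$ is convex and symmetric, $E$ has a basis $g_i=f_i'-f_i$ with $f_i,f_i'\in F$, $i=1,2$. Thus $F$ contains the parallelogram
$$\{\tfrac12(f_1+f_2+\alpha_1g_1+\alpha_2g_2):\alpha_1,\alpha_2\in[0,1]\}.$$
It lies in a plane $q+E$ with $q\perp E$. It contains an arc, with distinct end points $v^0,v^1$, of a circle in this plane with centre $q$ and some radius $r>0$.

Let the $v_k$ traverse this arc back and forth at constant speed. Then $\|v_k\|$ is constant, $v_k'\in E\subset C^\perp$, and $Tv_k=v_k$. Also $d(v_k,C)\ge d(v_k,E^\perp)=r$. So (4) holds.

Choose $k_0$ such that $\sup_n\|u_n-p_n\|<\|v^0-v^1\|/2$. Both end points occur infinitely often among the $p_n$, so $\langle u_n,v^0-v^1\rangle$ does not converge.

Let $x\in\liminf_n\Omega_n$. By (1), $x=c^i+s_iv^i$ with $c^i\in C$ and $s_i\in[0,1]$, $i=0,1$. Projection onto $E$ gives $s_0(v^0-q)=s_1(v^1-q)$. Comparing norms gives $s_0=s_1$, and then $v^0\neq v^1$ forces $s_0=0$. Hence $x\in C$.

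**Case B: $T$ is not demicompact modulo $C$.** We construct a run with no strong cluster point. If $\nu\ge1$, it will not converge weakly either.

Take a bounded sequence $(x_k)$ that is Cauchy for $w$, satisfies $x_k-Tx_k\to0$, and has no strongly convergent subsequence. Passing to a subsequence, assume that $x_k\rightharpoonup\bar x$ and that $z_k:=x_k-\bar x$ satisfies $\|z_k\|\to r>0$. Then $\bar x\in F$, and
$$w(z_k)\le\liminf_m w(x_k-x_m)\to0 .$$

Choose $q\in F$ and $g\in C^\perp$ with $q+g\in F$, taking $g\ne0$ if $\nu\ge1$ and $g=0$ otherwise. For $\theta\in[0,\pi/2]$ define
$$a(\theta):=\tfrac12(\bar x+q+g\sin2\theta),\qquad b(\theta):=\Big(\frac1{16}+\frac{\|a(0)\|^2-\|a(\theta)\|^2}{r^2}\Big)^{1/2}.$$
After replacing $g$ by a small positive multiple, $b$ is well defined and smooth, with values in $[1/8,1/3]$.

Pass to a further subsequence such that $\|x_k-Tx_k\|\le16^{-k}$ and each of
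$$w(z_k),\quad|\langle\bar x+q,z_k\rangle|,\quad|\langle g,z_k\rangle|,\quad\big|\|z_k\|^2-r^2\big|,\quad|\langle z_k,z_{k+1}\rangle| \tag{9}$$
is at most $4^{-k}$. Set
$$\zeta_k(\theta):=z_k\cos\theta+z_{k+1}\sin\theta,\qquad v_k:=a+b\,\zeta_k .$$
Then $v_k(\pi/2)=a(0)+z_{k+1}/4=v_{k+1}(0)$, and $v_k,v_k'$ are uniformly bounded, say by $M_0$. We check the other requirements of (4). All estimates are uniform in $\theta$.

- Since $w(g)=0$, (9) gives $w(v_k')=O(4^{-k})$.

- In the expansion
$$\|v_k\|^2=(\|a\|^2+r^2b^2)+2b\langle a,\zeta_k\rangle+b^2(\|\zeta_k\|^2-r^2),$$
the first bracket is constant. By (9), the rest is a linear combination of finitely many fixed smooth functions of $\theta$ with coefficients $O(4^{-k})$. Hence $\langle v_k,v_k'\rangle=O(4^{-k})$.

- Since $b(\cos\theta+\sin\theta)\le\sqrt2/3<1/2$, the point $v_k(\theta)$ is a convex combination of $x_k$, $x_{k+1}$ and the fixed points $\bar x$ and $q+g\sin2\theta$. Fact 2.2 gives $\|v_k-Tv_k\|=O(4^{-k})$.

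- By (2) and (9), $\langle v_k-c,\zeta_k\rangle\ge r^2/8-o(1)$ uniformly for $c\in C_{[M_0+1]}$. As $\|\zeta_k\|\to r$, we get $d(v_k,C)\ge\min\{1,r/9\}$ for large $k$.

Proposition 6 therefore applies. Choose $k_0$ such that $\sup_n\|u_n-p_n\|$ is less than $r/8$, and also less than $\|g\|/4$ if $g\neq0$.

For every fixed $x\in\mathcal H$ we have $\langle v_k-x,\zeta_k\rangle\ge r^2/8-o(1)$. Hence $\liminf_n\|p_n-x\|\ge r/8$, and $(u_n)$ has no strong cluster point.

The points $v_k(0)\rightharpoonup a(0)$ and $v_k(\pi/4)\rightharpoonup a(0)+g/2$ occur among the $p_n$. If $g\ne0$, then $\langle u_n,g\rangle$ does not converge.

Finally, let $x\in\liminf_n\Omega_n$. By (1), $x=c_k+s_kv_k(0)$ for large $k$, with $s_k\in[0,1]$ and bounded $c_k\in C$. We have $\langle x-c_k,z_k\rangle\to0$ by (2), while $\langle v_k(0),z_k\rangle\to r^2/4$. Thus $s_k\to0$ and $x\in C$.

If (6) fails, Case A or Case B applies. If moreover $\nu\neq0$, then Case A applies or Case B applies with $g\ne0$. This proves both items. □

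*Proof of Theorem 8.4.* By (7), $t_n\to0$. For $n\ge N_0$ we have $\Theta_n(u_n)=t_n\|\Theta_n'(u_n)\|$, since a zero subgradient occurs only at a minimizer. So $\Theta_n(u_n)\to0$. Finally, $0\le\Theta_n(\hat u)\le\Theta_n(u_n)+\|\Theta_n'(\hat u)\|\,\|u_n-\hat u\|\to0$. □

*Proof of Theorem 8.5.*

**Sufficiency.** Both conclusions are clear if $\hat u\in C$, so let $\hat u\in F\setminus C$. Put $K:=K(\hat u)\subset F$ and $\delta_n:=d(\hat u,L_n)$. Then $\delta_n\to0$. By convexity and continuity of the distance,
$$d(y,L_n)\le\delta_n,\qquad y\in K,\ n\ge N_0. \tag{10}$$

For item a we use the standard successive approximation argument for metric regularity; compare Robinson [12]. The set $F_{[1]}-K_{[1]}$ is closed, convex and absorbing. By Baire's theorem it contains a ball $B[0,\rho]$. Fix $n\ge N_0$ with $\delta_n\le\rho/2$, and put $R:=\max\{1,\|\hat u\|\}$ and $\xi_0:=\hat u$.

Given $\xi_j\in F_{[R]}$, let $s:=d(\xi_j,L_n)/\rho$. Write $P_{L_n}\xi_j-\xi_j=s(f-y)$ with $f\in F_{[1]}$ and $y\in K_{[1]}$, and define
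$$\xi_{j+1}:=\frac{\xi_j+sf}{1+s}=\frac{P_{L_n}\xi_j+sy}{1+s}\in F_{[R]} .$$
Then $\|\xi_{j+1}-\xi_j\|\le2Rs$. By (10), $d(\xi_{j+1},L_n)\le s\delta_n\le d(\xi_j,L_n)/2$. Thus $(\xi_j)$ converges to a point of $\Omega_n$, and $d(\hat u,\Omega_n)\le4R\delta_n/\rho\to0$.

For item b, Proposition 1 gives $\operatorname{int}K\ne\emptyset$. Let $B[z,\rho]\subset K$, $n\ge N_0$ and $\delta_n<\rho$. If $z\notin L_n$, moving $z$ a distance $\rho$ directly away from $P_{L_n}z$ gives a point that violates (10). Hence $\operatorname{int}K\subset\liminf_n\Omega_n$. The claim follows from $\hat u\in K=\overline{\operatorname{int}K}$.

**Necessity.** In each case below we select $x_0\in F\setminus C$ and translate so that $P_Cx_0=0$. We use $\beta$ and $U$ from Proposition 7, and take $u_0:=x_0$ and $\lambda_n:=1$. By (6), each run that we construct converges strongly.

If $\Theta_n=d(\cdot,L_n)$, the run is asymptotically feasible, because $d(u_n,L_n)=t_n\to0$. Since $Tx_0=x_0$, it also satisfies
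$$\|u_{n+1}-x_0\|\le\|u_n-x_0\|+d(x_0,L_n). \tag{11}$$

Suppose that the condition in item a fails at $x_0$. Apply Proposition 7 with $x=x_0$ and $S=F\cap U$. It gives half-spaces $L_n\supset C$ with $\Omega_n\cap U=\emptyset$ and $\sum_nd(x_0,L_n)\le\beta/2$. Take $\Theta_n:=d(\cdot,L_n)$. By (11), $\|\hat u-x_0\|\le\beta/2$. So $d(\hat u,\Omega_n)\ge\beta/2$ for all $n$.

Now suppose that all three alternatives in item b fail. It suffices to construct an asymptotically feasible run over $C$ with
$$\|\hat u-x_0\|\le\beta/2,\qquad U\cap\liminf_nL_n=\emptyset. \tag{12}$$
By Proposition 1 there are two cases.

*(i) $C$ lies in a hyperplane $\Pi$ with $\operatorname{ri}_\Pi(C)\ne\emptyset$.* Since $C\ne F\cap\Pi$, we can select $x_0\in(F\cap\Pi)\setminus C$. After the translation, $\Pi=\{e\}^\perp$ for a unit vector $e$. Let $g:=x_0/\|x_0\|$, and choose $\tau_n>0$ with $\sum_n\tau_n\le1/4$. Put
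$$L_n:=\{y:\langle(-1)^ne+\tau_ng,y\rangle\le0\}\supset C,\qquad\Theta_n:=d(\cdot,L_n).$$
Then $d(x_0,L_n)\le2\beta\tau_n$. Adding two consecutive inequalities shows that $\langle g,\cdot\rangle\le0$ on $L_n\cap L_{n+1}$, so this set misses $U$. With (11), we obtain (12).

*(ii) $\operatorname{int}K(x)=\emptyset$ for every $x\in\mathcal H$.* Select any $x_0\in F\setminus C$. We construct the run in finite blocks $j=1,2,\dots$.

Let $x\in U$ be the iterate at the start of block $j$. For each $z\in U$, Proposition 7 with $S=\{z\}$ gives a closed half-space that contains $C$, misses $z$, and is within $1/j$ of $x$. The complements of these half-spaces are weakly open, and $U$ is weakly compact. Hence finitely many of the half-spaces have no common point in $U$.

Use these, in any order, as the sets $L_n$ of block $j$, with
$$\Theta_n:=d(\cdot,L_n)^{m_n}/m_n .$$
Choose $m_n\ge2$ so large that $\|y_n-u_n\|=d(u_n,L_n)/m_n\le2^{-n-2}\beta$. Then $\|u_{n+1}-x_0\|\le\|u_n-x_0\|+2^{-n-2}\beta$. All iterates thus stay in $B[x_0,\beta/2]$, the construction continues indefinitely, and (12) holds.

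Within block $j$ we have $d(u_n,L_n)\le\|u_n-x\|+1/j$. This tends to zero because the run converges. So the run is asymptotically feasible. □

The condition in item 5.a holds, for example, if $C\cap\operatorname{int}F\neq\emptyset$. By Baire's theorem it also holds if $\operatorname{aff}C=\mathcal H$. Neither case requires an interior point of $C$.

## 4. Examples of the APSM

We now evaluate (6) for several classes of constraints. Call $T$ *boundedly regular* if $d(x_k,F)\to0$ for every bounded sequence with $x_k-Tx_k\to0$. Every metric projection has this property.

**[Proposition 9]** Let $T$ and $C$ be as in Theorem 8.

1. If $\dim\mathcal H<\infty$, then (6) is equivalent to $\dim F\le\dim C+1$.
2. If $T$ is boundedly regular and $\operatorname{span}(C-C)$ has algebraic codimension at most one in $\operatorname{span}(F-F)$, then (6) holds.
3. If $\operatorname{aff}C$ contains a hyperplane, then (6) holds for every $T$. For $T=I$ this condition is also necessary.

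Item 3 covers the assumption $\operatorname{ri}_\Pi(\Omega)\neq\emptyset$ of [1]. It also covers the nonnegative cone of $\ell^2$, which violates that assumption.

*Proof of Proposition 9.1.* Demicompactness is automatic, and $\nu=\dim F-\dim C$. □

*Proof of Proposition 9.2.* Write $\operatorname{span}F=\operatorname{span}C+\mathbb Re$. Since $\operatorname{span}C\cap C^\perp=\{0\}$, we have $\nu\le1$.

The sets $A:=F_{[1]}-F_{[1]}$ and $D:=C_{[1]}-C_{[1]}+[-1,1]e$ are closed, convex and symmetric, and $A\subset\bigcup_{j\ge1}jD$. By Baire's theorem in the complete metric space $A$, there are $j$, $\bar a\in A$ and $\delta\in(0,1)$ with $A\cap B[\bar a,4\delta]\subset jD$. For $a\in A$, both $\bar a$ and $(1-\delta)\bar a+\delta a$ then lie in $jD$. Hence $A\subset\kappa D$ with $\kappa:=2j/\delta$. It follows that, for $R\ge1$,
$$\|x-x'\|^2\le\kappa R\big(2w(x-x')+|\langle x-x',e\rangle|\big),\qquad x,x'\in F_{[R]}. \tag{13}$$

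Let $(x_k)$ be as in Definition 3. By bounded regularity we may replace $x_k$ by $P_Fx_k$. By (13), any subsequence along which $\langle x_k,e\rangle$ converges is Cauchy in norm. □

*Proof of Proposition 9.3.* By item 2, (6) holds for $T=I$. By Definition 3 it then holds for every $T$.

Conversely, assume (6) for $T=I$, and let $V:=\operatorname{span}C$. Since $\nu\le1$, the closure $\overline V$ has codimension at most one. There is $\rho>0$ with $w\ge\rho\|\cdot\|$ on $\overline V$. Otherwise demicompactness would produce a unit vector in $\overline V\cap C^\perp$.

The support function of the closed convex set $C_{[1]}-C_{[1]}$ dominates $w$. This set therefore contains $\overline V\cap B[0,\rho]$, and so $V=\overline V$. □

**[Example 10]** (*Pointwise constraints*) Let $\mathcal H=L^2[0,1]$. Let $T$ be the composition of the projections onto $\{x\ge0\}$ and $\{x\le1\}$. Then $T=P_F$ with $F=\{0\le x\le1\}$.

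Suppose that $x^*\in F$ is observed through data $(a_n,s_n)\in\mathcal H\times\mathbb R$ with
$$\|a_n\|_{L^1}\le1,\qquad|s_n-\langle a_n,x^*\rangle|\le\sigma .$$
For $\rho\in(0,1]$, use the hyperslabs $S_n:=\{x:|s_n-\langle a_n,x\rangle|\le\sigma+\rho\}$. They all contain $C:=x^*+\rho(F-x^*)$, and $\operatorname{aff}C=\operatorname{aff}F=L^\infty[0,1]$. By Proposition 9.2, the filter
$$u_{n+1}=T\big(u_n+\lambda_n(P_{S_n}u_n-u_n)\big),\qquad\lambda_n\in[0,2-\varepsilon_2],$$
converges strongly.

Here $\Omega\subset L^\infty[0,1]$ has no interior point relative to any hyperplane, so the strong convergence theorems of [1–5] do not apply. The mapping $T$ is essential: by Proposition 9.3, for $T=I$ some run over the same $C$ fails to converge strongly. □

**[Example 11]** (*Infinite codimension*) In $\mathcal H=L^2[0,1]\oplus\ell^2$, let $C$ consist of the pairs $(f,0)$ with $f$ 1-Lipschitz and $|f|\le1$. Let $\chi_j$ be the indicator function of $[0,1/(j+1)]$, and let $(e_j)_{j\ge1}$ be the standard basis of $\ell^2$. Put
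$$F:=C+\Big\{\sum_j\alpha_j2^{-j}(\chi_j,e_j):|\alpha_j|\le1\Big\},\qquad T:=P_F .$$
The set $F$ is compact and convex, so $T$ is demicompact modulo $C$.

We have $C^\perp=\{0\}\oplus\ell^2$. For bounded $(\alpha_j)$, the function $\sum_j\alpha_j2^{-j}\chi_j$ agrees almost everywhere with a continuous function only if all $\alpha_j$ vanish. Hence $\nu=0$. All runs over $C$ converge strongly, although $\overline{\operatorname{aff}}\,C$ has infinite codimension in $\overline{\operatorname{aff}}\,F=\mathcal H$. □

**[Example 12]** (*Dependence on $T$*) On $\ell^2$, let $T$ be the linear mapping with $Te_j=(1-1/j)e_j$. It is 1-attracting nonexpansive, $F=\{0\}$, and $T^nx\to0$ for all $x$. With $C=\{0\}$ we have $\nu=0$, but the sequence $(e_j)$ shows that (6) fails. So all runs over $C$ converge weakly, and one of them has no strong cluster point. With $P_F$ in place of $T$, all runs converge strongly. □

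Finally, Proposition 5 also applies to the later variants of the method. The iterates of [4], under Assumptions 17.2, 17.3 and 17.5 there, eventually satisfy (3) with $C=\Omega$, and their successive differences tend to zero. By [5, Proposition 2], the same holds for the perturbed iterates of [5] when $\Omega\ne\emptyset$ and $\lambda_n\in[\varepsilon_1,2-\varepsilon_2]$. Apply Propositions 5.3 and 9.3 with $T=I$. In the strong convergence assertions of [4, Theorem 18.12] and [5, Theorem 2(c)], it is therefore enough that $\operatorname{aff}\Omega$ contain a hyperplane.

## References

[1] K. Slavakis, I. Yamada, and N. Ogura. Theory and applications of set theoretic adaptive filtering with multiple a-priori convex constraints. Part II: Proof of convergence theorem. Technical Report, IEICE, 2005.

[2] K. Slavakis, I. Yamada, and N. Ogura. The Adaptive Projected Subgradient Method over the fixed point set of strongly attracting nonexpansive mappings. *Numer. Funct. Anal. Optim.*, 27(7–8):905–930, 2006.

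[3] I. Yamada and N. Ogura. Adaptive Projected Subgradient Method for asymptotic minimization of sequence of nonnegative convex functions. *Numer. Funct. Anal. Optim.*, 25(7–8):593–617, 2004.

[4] K. Slavakis and I. Yamada. The Adaptive Projected Subgradient Method constrained by families of quasi-nonexpansive mappings and its application to online learning. *SIAM J. Optim.*, 23(1):126–152, 2013. Numbering as in arXiv:1008.5231.

[5] J. Fink, R. L. G. Cavalcante, and S. Stańczak. Superiorized Adaptive Projected Subgradient Method with application to MIMO detection. arXiv:2203.01116, 2022.

[6] H. H. Bauschke, M. N. Dao, and W. M. Moursi. On Fejér monotone sequences and nonexpansive mappings. arXiv:1507.05585, 2015.

[7] A. Arakcheev and H. H. Bauschke. On Opial's Lemma. arXiv:2503.22004, 2025.

[8] A. Arakcheev and H. H. Bauschke. Fejér and Fejér\* monotonicity: new results and limiting examples. arXiv:2512.17039, 2025.

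[9] W. V. Petryshyn. Construction of fixed points of demicompact mappings in Hilbert space. *J. Math. Anal. Appl.*, 14:276–284, 1966.

[10] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57:35–61, 2004.

[11] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[12] S. M. Robinson. Regularity and stability for convex multivalued functions. *Math. Oper. Res.*, 1(2):130–143, 1976.
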